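# A Short Proof of the Finite-Sample Bound for the Exclusion–Inclusion Gap in Multiobjective Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ondes and Hunter (2026) prove a finite-sample bound on the exclusion–inclusion gap of an equal-allocation algorithm for multiobjective simulation optimization, and they derive their allocation rules and convergence rates from it. We give a short proof of this bound, with the same constants, for every $p$-norm and for both sub-exponential and sub-Gaussian errors. The proof uses no decomposition of the gap, no Hausdorff distances, and no external stability of the Pareto set. It rests on one pathwise inequality: the gap is at most the approximation error of the design plus the norm of a vector of single-objective ranking errors. A single translated point certifies this inequality for exclusion and inclusion together. The inequality holds for any estimator, can hold with equality, and yields the finite-sample bound through a union bound.

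## 1 Introduction

When several conflicting objectives can be observed only with noise, a common approach is to estimate them at finitely many feasible points and return the points that appear nondominated. The result can be wrong in two ways: it can miss good trade-offs, and it can contain poor ones. An error analysis for multiobjective stochastic optimization (MOSO) should account for both; see Hunter et al. (2019) for background.

The *exclusion–inclusion gap* of Ondes and Hunter (2026) measures the two errors with one number. Their main result, Theorem 2 of that paper, bounds the upper tail of the gap when each point of a low-dispersion design receives the same number of replications. It extends the single-objective analysis of Yakowitz et al. (2000). Our purpose is to prove this theorem more simply.

### 1.1 Error Analysis for Estimated Pareto Sets

Ondes and Hunter (2026) reach their theorem through a decomposition theorem and four lemmas. They split the gap at the Pareto set of the design, bound the resulting approximation, false-exclusion, and false-inclusion distances, and then recombine the bounds. An earlier preprint studies the same algorithm (Ondes and Hunter 2025). Our comparisons are with the 2026 paper, and we know of no proof of the theorem by other authors.

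Related guarantees appear in machine learning. Auer et al. (2016) and Zuluaga et al. (2016) study the approximate identification of Pareto sets from noisy observations. For equal allocation on a finite set, Ararat and Tekin (2023, Theorem 6.1) show that the returned points nearly cover the Pareto set and are nearly optimal.

The closest argument to ours is that of Súkeník and Lampert (2022, Theorems 3 and 4(a)). Given a Pareto optimal point, they show that *some* empirical Pareto point is almost as good on *every* objective, and that *every* empirical Pareto point is almost as good on *some* objective. They do not consider the gap or the discretization error.

We use the two dominance observations behind their results. We also take from Ondes and Hunter (2026) the idea of shifting points upward in objective space, as well as their concentration and union bound step. Attending to the order of estimates rather than their values is the viewpoint of ordinal optimization (Ho et al. 1992).

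### 1.2 Contributions

We observe that both components of the gap are bounded by the distance to one set, which consists of the points that lie above some returned objective vector and below none. These two membership conditions match the two dominance observations above. Hence one explicit point handles exclusion, inclusion, approximation, and estimation at once.

The result is a pathwise inequality (Theorem 1) in which the estimator enters only through the way it ranks the design points on each objective. To our knowledge, this inequality is new. The theorem of Ondes and Hunter follows in a few lines (Theorem 2). Apart from the elementary facts in Subsection 1.3, the proofs of Theorems 1 and 2 are the whole argument. The only results we import are the scalar Bernstein and Hoeffding inequalities, which the original proof also uses.

### 1.3 Notation and Terminology

For $y,y'\in\mathbb R^d$, we write $y\leqq y'$ if $y_k\le y'_k$ for every $k$, and $y<y'$ if $y_k<y'_k$ for every $k$. The point $y$ *dominates* $y'$ if $y\leqq y'$ and $y\ne y'$. Fix $p\in[1,\infty]$. For nonempty sets $\mathcal S$ and $\mathcal T$, let
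$$
\mathbb D_p(\mathcal S,\mathcal T):=\sup_{s\in\mathcal S}\,\inf_{s'\in\mathcal T}\|s-s'\|_p .
$$
The upper and lower images of $\mathcal S\subseteq\mathbb R^d$ are
$$
\mathcal S^\uparrow:=\operatorname{cl}\{y: y\geqq s\text{ for some }s\in\mathcal S\},\qquad
\mathcal S^\downarrow:=\operatorname{cl}\{y: y\leqq s\text{ for some }s\in\mathcal S\}.
$$
The closures are redundant when $\mathcal S$ is finite. We use one standard fact about finite sets.

**(F)** *If $\mathcal S$ is finite and $s\in\mathcal S$, then $s^*\leqq s$ for some nondominated point $s^*$ of $\mathcal S$.*

Indeed, take $s^*$ with the least coordinate sum in $\{s'\in\mathcal S:s'\leqq s\}$.

## 2 MOSO Problem Context

The problem is to minimize an unknown function $f=(f_1,\dots,f_d):\mathcal X\to\mathbb R^d$ over $\mathcal X\subseteq\mathbb R^q$. The Pareto set $\mathcal P$ is the set of nondominated points of $f(\mathcal X)$. An algorithm evaluates a design $\mathcal X_m\subseteq\mathcal X$, and $\mathcal P_m$ denotes the set of nondominated points of $f(\mathcal X_m)$.

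**Assumption 1.** *The set $\mathcal P$ is nonempty, and $\mathcal X_m$ has $m$ points, where $1\le m<\infty$.*

By (F), $\mathcal P_m^\uparrow=f(\mathcal X_m)^\uparrow$. Using a simulation budget $b$, the algorithm forms an estimate $\hat F(x)\in\mathbb R^d$ at each $x\in\mathcal X_m$ and returns
$$
\hat{\mathcal E}_m(b):=\{u\in\mathcal X_m:\ \hat F(u)\text{ is nondominated in }\hat F(\mathcal X_m)\}.
$$
Let $\mathcal A:=f(\hat{\mathcal E}_m(b))$ be the set of true objective vectors of the returned points. The exclusion–inclusion gap is
$$
G_m(b):=\max\Big\{\mathbb D_p\big(\mathcal P^\uparrow,\mathcal A^\uparrow\big),\ \ \mathbb D_p\big(\mathcal P^\uparrow,\ \operatorname{cl}(\mathbb R^d\setminus\mathcal A^{\downarrow})\cap\mathcal P_m^\uparrow\big)\Big\}.\tag{1}
$$
The first term is the exclusion error, and the second is the inclusion error. We call the second arguments of these distances the *comparison sets*.

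## 3 A Pathwise Bound for the Exclusion–Inclusion Gap

In this section, $\hat F$ is an arbitrary function on $\mathcal X_m$. Define the *approximation error* $\rho$ and the *ranking error* $\omega_k$ on objective $k$ by
$$
\rho:=\mathbb D_p\big(\mathcal P,f(\mathcal X_m)^\uparrow\big),\qquad
\omega_k:=\max\big\{f_k(u)-f_k(x):\ u,x\in\mathcal X_m,\ \hat F_k(u)\le\hat F_k(x)\big\}.
$$
Thus $\omega_k$ is the most one can lose on objective $k$ by trusting the estimated order of two design points. Taking $u=x$ shows that $\omega:=(\omega_1,\dots,\omega_d)\geqq0$.

### 3.1 Bounding Exclusion and Inclusion Together

**Theorem 1 (Pathwise Gap Bound).** *Under Assumption 1,* $\;G_m(b)\le\rho+\|\omega\|_p$.

*Proof.* Since $\mathcal A^\uparrow\subseteq f(\mathcal X_m)^\uparrow=\mathcal P_m^\uparrow$, both comparison sets contain $\mathcal A^\uparrow\setminus\mathcal A^\downarrow$. The points $y+v$ with $y\in\mathcal P$ and $v>0$ are dense in $\mathcal P^\uparrow$. It therefore suffices to find a point $z\in\mathcal A^\uparrow\setminus\mathcal A^\downarrow$ within distance $\rho+\|\omega\|_p$ of each such $y+v$.

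By the definition of $\rho$ and closedness of $f(\mathcal X_m)^\uparrow$, there are $x\in\mathcal X_m$ and $y'\geqq f(x)$ with $\|y'-y\|_p\le\rho$. The point
$$
z:=y'+\omega+v
$$
is within the required distance. For every $u\in\mathcal X_m$ and every $k$, the definition of $\omega_k$ gives
$$
\hat F_k(u)\le\hat F_k(x)\quad\Longrightarrow\quad f_k(u)\le f_k(x)+\omega_k<z_k.\tag{2}
$$

- *Some* returned $u$ satisfies the premise of (2) for *every* $k$, by (F) applied to $\hat F(\mathcal X_m)$. Hence $z\in\mathcal A^\uparrow$.
- *Every* returned $u$ satisfies the premise for *some* $k$, since otherwise $\hat F(x)$ would dominate $\hat F(u)$. Hence $z\notin\mathcal A^\downarrow$. $\square$

### 3.2 Scope and Sharpness

The following observations are not needed for Theorem 2.

First, Theorem 1 recovers the general approximation–estimation guarantees of Ondes and Hunter (2026, Section 4). Directly from its definition, $\rho$ is at most their approximation term $\mathbb D_p(\mathcal P^\uparrow,\mathcal P_m^\uparrow)$ and at most the coverage error $\mathbb D_p(\mathcal P,\mathcal P_m)$. It is also at most $\|\varepsilon\|_p$ under the additive guarantee $\mathcal P+\varepsilon\subseteq\mathcal P_m^\uparrow$. If we take $\mathcal X=\mathcal X_m$, then $\rho=0$ and the two terms of (1) become their false-exclusion and false-inclusion errors. Each of these is therefore at most $\|\omega\|_p$.

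Second, ties need no special treatment, because misordering two equal values contributes zero to $\omega_k$. Both comparison sets lie in $\mathcal P_m^\uparrow$, so in fact
$$
\rho\le G_m(b)\le\rho+\|\omega\|_p .
$$
On a fixed design, an almost surely consistent estimator eventually reproduces each of the finitely many strict inequalities $f_k(u)>f_k(x)$. From then on $\omega=0$. Thus, with probability one, $G_m(b)=\rho$ for all sufficiently large $b$.

Third, neither coefficient in Theorem 1 can be reduced.

**Example 1.** Let $e=(1,\dots,1)$ and $a,c>0$. Let $\mathcal X=\{x_0,x_1,x_2\}$ have objective vectors $0$, $ae$, and $(a+c)e$, respectively. Take $\mathcal X_m=\{x_1,x_2\}$, and suppose $\hat F(x_2)<\hat F(x_1)$. Then $\mathcal P=\{0\}$, $\mathcal A=\{(a+c)e\}$, $\rho=a\|e\|_p$, and $\omega=ce$. The exclusion error is $(a+c)\|e\|_p$, so Theorem 1 holds with equality.

## 4 Analysis of Equal Allocation with a Low-Dispersion Design

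We now let $f(x)=\mathbb E[F(x,\xi)]$ and give each design point $n\ge1$ replications, where $b\ge mn$. The estimator is
$$
\hat F(x):=\frac1n\sum_{j=1}^nF(x,\xi_j).
$$
Write $Z_{jk}(x):=F_k(x,\xi_j)-f_k(x)$ for the error on objective $k$ in replication $j$.

### 4.1 Assumptions

Each of our assumptions is implied by those of Ondes and Hunter (2026, Theorem 2).

**Assumption 2.** *For some $r\in[1,\infty]$ and finite constants $\ell,\tilde c_q>0$,*
$$
\|f(x)-f(x')\|_p\le\ell\|x-x'\|_r\ \text{ for all }x,x'\in\mathcal X,\qquad
\mathbb D_r(\mathcal X,\mathcal X_m)\le\frac{\tilde c_q}{\lfloor m^{1/q}\rfloor}.
$$

For $i\in\{1,2\}$, let $\|Y\|_{\psi_i}:=\inf\{s>0:\mathbb E\exp(|Y|^i/s^i)\le2\}$. The index $i=1$ gives the sub-exponential norm, and $i=2$ gives the sub-Gaussian norm.

**Assumption 3.** *The inputs $\xi_1,\dots,\xi_n$ are independent and identically distributed. For some $i\in\{1,2\}$, there are constants $\eta^*_{ik}\in(0,\infty)$ such that $\|Z_{1k}(x)\|_{\psi_i}\le\eta^*_{ik}$ for all $x\in\mathcal X$ and $k=1,\dots,d$.*

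Dependence across design points and across objectives is unrestricted.

Set $h_1(s):=\min\{s^2,s\}$ and $h_2(s):=s^2$. The Bernstein and Hoeffding inequalities (Vershynin 2018, Corollary 2.8.3 and Theorem 2.6.2) provide absolute constants $\kappa_1,\kappa_2>0$ with the following property. If $Y_1,\dots,Y_n$ are independent, have mean zero, and satisfy $\|Y_j\|_{\psi_i}\le\eta$, then
$$
\mathbb P\Big\{\Big|\frac1n\sum_{j=1}^nY_j\Big|\ge s\Big\}\le2\exp\big(-n\kappa_i\,h_i(s/\eta)\big)\qquad\text{for all }s>0.\tag{3}
$$

### 4.2 The Finite-Sample Bound

**Theorem 2 (Finite-Sample Gap Bound; Ondes and Hunter 2026).** *Under Assumptions 1–3, for every $n\ge1$ and every $\delta\in\mathbb R^d$ with $\delta>0$,*
$$
\mathbb P\Big\{G_m(b)>\frac{\tilde c_q\ell}{\lfloor m^{1/q}\rfloor}+2\|\delta\|_p\Big\}\le2dm\exp\Big(-n\kappa_i\min_k h_i\big(\delta_k/\eta^*_{ik}\big)\Big).\tag{4}
$$

For $i=1$, this is inequality (18) of their paper, and for $i=2$, it is their sub-Gaussian version.

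*Proof.* Assumption 2 gives $\rho\le\mathbb D_p(f(\mathcal X),f(\mathcal X_m))\le\tilde c_q\ell/\lfloor m^{1/q}\rfloor$. By (3) and a union bound, the $dm$ inequalities
$$
|\hat F_k(x)-f_k(x)|<\delta_k,\qquad x\in\mathcal X_m,\quad k=1,\dots,d,
$$
all hold except with probability at most the right side of (4). When they hold, $\hat F_k(u)\le\hat F_k(x)$ implies $f_k(u)-f_k(x)<2\delta_k$, so $0\leqq\omega\leqq2\delta$. Now apply Theorem 1. $\square$

The constant $\kappa_i$ passes unchanged from (3) to (4). Hence the specific values that Ondes and Hunter compute for Laplace, normal, and Rademacher errors remain valid.

### 4.3 Budget Allocation and Convergence Rates

Because (4) is their bound, the consequences drawn by Ondes and Hunter follow by their substitutions. We recall the main one. Let $\nu:=\lfloor m^{1/q}\rfloor$ and $\eta_i^*:=(\eta^*_{i1},\dots,\eta^*_{id})$. Choosing $\delta=\eta_i^*/\nu$ in (4) gives
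$$
\mathbb P\Big\{G_m(b)>\frac{\tilde c_q\ell+2\|\eta_i^*\|_p}{\nu}\Big\}\le2dm\exp(-n\kappa_i/\nu^2).
$$
The right side is at most $\alpha\in(0,1)$ when $n=\lceil\kappa_i^{-1}\nu^2\ln(2dm/\alpha)\rceil$. Now fix the problem and $\tilde c_q$, take $\alpha=1/m$, and let $m\to\infty$. Then $b=mn=\Theta(\nu^{q+2}\ln\nu)$, so
$$
G_m(b)=O_{\mathbb P}\big((b/\ln b)^{-1/(q+2)}\big).
$$

### 4.4 Comparison with the Original Proof

Both proofs are elementary, and their probabilistic step is the same. The simplification lies in the geometry, as Table 1 shows.

**Table 1: Steps in the Two Proofs**

| Step in Ondes and Hunter (2026) | Counterpart here |
|---|---|
| External stability of $\mathcal P$, obtained from a compactness assumption, and two chains of nested sets ((8), (10)) | Not needed |
| Conversion to Hausdorff distances and two triangle inequalities between sets (Theorem 1, Part 4) | Not needed |
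| Transfer of the coverage error to upper images (Lemma 1), and a separate estimate for a shifted upper image (end of Lemma 2) | One translation, $z=y'+\omega+v$ |
| Three set inclusions, one proved by contradiction and one by cases (Lemma 2) | The scalar implication (2), read with two orders of quantifiers |
| Recombination, Lipschitz estimate, and union bound (Lemmas 3 and 4, Theorem 2) | Lipschitz estimate and union bound |

*Note: Numbers in the left column refer to their paper.*

Inserting the results of Súkeník and Lampert (2022) into the original proof would shorten only the fourth row. The first three rows disappear or merge because we exhibit a point of $\mathcal A^\uparrow\setminus\mathcal A^\downarrow$ directly, with no intermediate distances between sets. For the same reason, Theorem 1 requires neither compactness nor a lower bound on $f(\mathcal X)$.

## 5 Concluding Remarks

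The multiobjective content of the finite-sample bound is the inequality $G_m(b)\le\rho+\|\omega\|_p$. Once it is established, what remains is a covering estimate and $d$ separate single-objective ranking problems. Any sharper control of the ranking errors therefore gives a sharper bound on the gap, with no further geometric argument. For example, noise shared by all design points leaves $\omega$ unchanged, so the inequality is a natural starting point for quantifying the benefit of common random numbers.

## References

Ararat Ç, Tekin C (2023) Vector optimization with stochastic bandit feedback. *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*. arXiv:2110.12311.

Auer P, Chiang CK, Ortner R, Drugan MM (2016) Pareto front identification from stochastic bandit feedback. *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*, PMLR 51:939–947.

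Ho YC, Sreenivas RS, Vakili P (1992) Ordinal optimization of DEDS. *Discrete Event Dynamic Systems* 2:61–88.

Hunter SR, Applegate EA, Arora V, Chong B, Cooper K, Rincón-Guevara O, Vivas-Valencia C (2019) An introduction to multi-objective simulation optimization. *ACM Transactions on Modeling and Computer Simulation* 29(1):7:1–7:36.

Ondes BE, Hunter SR (2025) Global multi-objective simulation optimization: Error bounds and convergence rates. Preprint, Optimization Online.

Ondes BE, Hunter SR (2026) The exclusion–inclusion gap for evaluating finite Pareto approximations in multiobjective stochastic optimization. Preprint dated October 14, 2026, Optimization Online, https://optimization-online.org/?p=32137.

Súkeník P, Lampert CH (2022) Generalization in multi-objective machine learning. arXiv:2208.13499.

Vershynin R (2018) *High-Dimensional Probability: An Introduction with Applications in Data Science* (Cambridge, UK: Cambridge University Press).

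Yakowitz S, L'Ecuyer P, Vázquez-Abad F (2000) Global stochastic optimization with low-dispersion point sets. *Operations Research* 48(6):939–950.

Zuluaga M, Krause A, Püschel M (2016) ε-PAL: An active learning approach to the multi-objective optimization problem. *Journal of Machine Learning Research* 17:1–32.
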